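# Stored Iterates Versus Prediction Horizon: Exact Limits of Predictive Control Based on Approximate Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract:** A terminal cost learned by approximate value iteration is known to give a stabilizing predictive controller if the relative approximation error $c_e$ and the relative stopping tolerance $c_\delta$ satisfy $c_e+c_\delta<1$ and the horizon is long enough. We ask what the best possible use of such a run is, whether or not it reaches that tolerance. The setting is a deterministic nonlinear system whose optimal cost is at most $\gamma$ times the state cost, with an iteration started at zero. Among all deterministic controllers that see only $N$-step predictions and $M$ stored iterates, we determine the optimal worst-case suboptimality index in the limit of late iterates. It is approached by a predictive controller with free end time whose terminal cost is a weighted minimum of every $N$-th iterate and the state cost. If $c_e+c_\delta\ge1$ and $N+1\le\gamma$, a positive index can be guaranteed if and only if $N(M(1-c_e)+2c_e)>2c_e\gamma$.

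*Keywords:* model predictive control; approximate dynamic programming; performance limits.

## 1. INTRODUCTION

Model predictive control (MPC) can look beyond its prediction horizon only through its terminal cost. A natural source of such a cost is approximate value iteration (AVI), which produces a sequence $\hat V^0,\hat V^1,\dots$ of approximations of the optimal cost without an initial stabilizing controller.

Heydari (2016) analyzed AVI with errors proportional to the state cost. Moreno-Mora et al. (2022) used the final iterate as a terminal cost and derived a stabilizing horizon and a suboptimality bound. They require the relative error $c_e$ and the relative stopping tolerance $c_\delta$ to satisfy $c_e+c_\delta<1$, and their horizon diverges as this sum tends to one. Errors can keep the iteration from ever reaching such a tolerance, and all iterates but one are discarded. This raises the question of how much prediction horizon a stopping tolerance is worth, and how much a stored iterate is worth.

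Related results concern particular controllers. Tight estimates for fixed-horizon MPC are given by Grüne (2009) and, with general terminal costs, by Köhler et al. (2023). Stopping criteria for value iteration are studied by Granzotto et al. (2021, 2026). The idea of keeping several iterates is due to Scherrer and Lesner (2012), who cycle through the last greedy policies in discounted problems; see Lesner and Scherrer (2013) for tightness of the bounds for such policies.

We optimize over the controller as well. Let the optimal cost be at most $\gamma$ times the state cost, and let the controller see only $N$-step predictions and $M$ late iterates. With $\lambda=1-\alpha/\gamma$, the best worst-case suboptimality index $\alpha$ is determined by
$$(1+c_e)(1-\alpha)=2c_e\lambda^N+\lambda^{MN}\min\{c_\delta,(1-c_e)(1-\alpha)\},$$
except when it is better to ignore the iterates altogether. Memory and horizon thus multiply, provided that the stored iterates are $N$ iterations apart. For small $c_e$, one iterate and no stopping test, a horizon of about $2c_e\gamma$ suffices, whereas the fixed-horizon scheme needs about $\gamma\log(2c_e\gamma)$ when $c_e\gamma$ is large.

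The controller combines known ingredients: a free end time (Michalska and Mayne, 1993), a weighted terminal cost (Limon et al., 2006), and minimization over several terminal costs (Li et al., 2023). Its analysis builds on relaxed dynamic programming (Lincoln and Rantzer, 2006; Grüne and Rantzer, 2008) and resembles that of path-complete Lyapunov functions (Ahmadi et al., 2014). The converse is an adversary argument in the style of Nemirovski and Yudin (1983). The contributions are the choice of iterates and weights, and a matching worst-case run of AVI.

Section 2 states the problem and the controller. Section 3 proves the guarantee and its converse, Section 4 evaluates them, and Section 5 concludes.

*Notation.* $\mathbb Z_j$ is the set of integers not less than $j$, $a^+=\max\{a,0\}$ for a real number $a$, and $\operatorname{sat}$ is the projection onto $[-1,1]$. Inequalities and minima of functions are pointwise. Powers of maps denote composition.

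## 2. PROBLEM SETUP AND PRELIMINARIES

Let
$$x(k+1)=f(x(k),u(k)),\qquad u(k)\in\mathbb U(x(k)),\tag{1}$$
evolve on a set $\Omega\subset\mathbb R^n$ containing the origin. The nonempty sets $\mathbb U(x)$ encode all constraints, including $f(x,u)\in\Omega$. The stage cost is $l(x,u)=Q(x)+u^\top Ru$ with $R\succeq0$. The infinite-horizon optimal cost $V$ is a fixed point of the Bellman operator
$$(TG)(x)=\min_{u\in\mathbb U(x)}\,l(x,u)+G(f(x,u)).$$
Minimizers are assumed to exist wherever we write $\min$. The operator $T$ is monotone. Since (1) is deterministic, it commutes with finite minima.

*Assumption 1.* There are $\underline\beta,\overline\beta\in\mathcal K_\infty$ with $\underline\beta(\|x\|)\le Q(x)\le\overline\beta(\|x\|)$.

*Assumption 2.* $V\le\gamma Q$ on $\Omega$, where $\gamma>1$.

### 2.1 Approximate Value Iteration

*Assumption 3.* For some $c_e\in(0,1)$, the iterates satisfy
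$$\hat V^0=0,\qquad|\hat V^{t+1}-T\hat V^t|\le c_eQ,\quad t\in\mathbb Z_0.\tag{2}$$

Put $\rho=1-1/\gamma$, $\kappa=(1+c_e)/(1-c_e)$ and $P^t=\hat V^t/(1-c_e)$. From $l\ge Q\ge V/\gamma$ we obtain, for $\theta\ge1$,
$$T(\theta G)\le\theta\,TG-(\theta-1)Q,\qquad T(\theta V)\le(1+\rho(\theta-1))V.\tag{3}$$
Both inequalities are reversed for $0\le\theta\le1$. The next lemma adapts estimates of Lincoln and Rantzer (2006) and Heydari (2016).

*Lemma 1.* Under Assumptions 2 and 3, $TP^t\le P^{t+1}$ and $(1-\rho^t)V\le P^t\le\kappa V$ for all $t$.

**Proof.** By (3) and (2), $TP^t\le(T\hat V^t-c_eQ)/(1-c_e)\le P^{t+1}$. The lower bound follows by induction from the reversed form of (3). If $\hat V^t\le(1+c_e)V$, then $\hat V^{t+1}\le T((1+c_e)V)+c_eQ\le(1+c_e)V$, which gives the upper bound. ∎

The stopping test at iteration $i$ reads
$$|\hat V^{i+1}-\hat V^i|\le c_\delta Q.\tag{4}$$
We allow any $c_\delta\in(0,\infty]$, where $c_\delta=\infty$ means that no test is imposed.

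*Remark 2.* If $c_e(2\gamma+1)<1$, Lemma 1 shows that (4) eventually holds with $c_e+c_\delta<1$; compare Heydari (2016). Otherwise this may never happen. Take $f(x,u)=\sqrt\rho\,(-x_2,x_1)^\top$ and $Q(x)=\|x\|^2$, so that $V=\gamma Q$. The iterates
$$\hat V^t(x)=\gamma(1-\rho^t)\big(\|x\|^2+(-1)^tc_e(x_1^2-x_2^2)\big)$$
satisfy (2). The least $c_\delta$ in (4) is $2c_e\gamma(1-\rho^i)+(1+c_e)\rho^i$, which is at least $1-c_e$ for every $i$.

### 2.2 Controllers with Stored Iterates

Fix $\gamma,c_e,c_\delta$, a horizon $N\in\mathbb Z_1$ and a finite nonempty set $I\subset\mathbb Z_1$ of stored indices. Throughout, $i=\min I$. A *problem* is a system, a stage cost and a run of AVI that satisfy Assumptions 1–3 and (4). The *tree* at $x$ consists of all admissible input sequences of length at most $N$ from $x$, the states and stage costs they produce, and the values of $Q$ and of $\hat V^t$, $t\in I$, at those states.

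*Definition 1.* An *$(I,N)$-controller* is any map that selects $u(k)\in\mathbb U(x(k))$ from the trees at $x(0),\dots,x(k)$. It may depend on the fixed constants. It *guarantees the index* $\alpha>0$ if, for every problem and every initial state,
$$\sum_{k=0}^\infty l(x(k),u(k))\le\frac1\alpha V(x(0)).\tag{5}$$
The supremum of the indices that can be guaranteed is denoted by $\mathcal A(I,N)$. It is zero if there are none.

Such a controller has unlimited computing power and memory of the past, but no other knowledge of the plant. The class contains fixed- and variable-horizon MPC with any terminal cost or constraint formed pointwise from $Q$ and the stored iterates. It also contains cyclic greedy policies.

*Definition 2.* A set of indices is a *chain* if consecutive elements differ by at most $N$. Its *span* is its largest element minus its smallest.

### 2.3 Predictive Control with an Envelope of Iterates

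Let $I$ be a chain of span $D$. For $\alpha\in[0,1]$ and $\eta\in[0,1)$, set $\lambda=1-\alpha/\gamma$, $\sigma_k=\sum_{j=0}^{k-1}\lambda^j$ and
$$\varepsilon(\alpha,\eta)=\min\Big\{\frac{c_\delta}{1-c_e},\,1-\alpha+\alpha\eta\Big\}.$$
Given a target index $\alpha>0$, define weights $\nu_k=1-\lambda^k\varepsilon(\alpha,\rho^i)\in(0,1]$ and the terminal cost
$$W=\min\Big\{\frac\gamma\alpha Q,\ \min_{t\in I}\frac{P^t}{\nu_{t-i}}\Big\}.\tag{6}$$
At the state $x$, the controller solves
$$L(x)=\min_{1\le k\le N}\ \min_{\bar u}\ \sum_{j=0}^{k-1}l(\bar x(j),\bar u(j))+W(\bar x(k))\tag{7}$$
subject to (1) and $\bar x(0)=x$, and applies the first input of a minimizer. This is an $(I,N)$-controller.

## 3. MAIN RESULTS

Both the guarantee and its converse are governed by
$$\Psi(\alpha,\eta)=\lambda^N\min\Big\{\lambda,\ \frac{2c_e+(1-c_e)\lambda^D\varepsilon(\alpha,\eta)}{1+c_e}\Big\}.\tag{8}$$
The first entry of the minimum corresponds to using $Q$ alone in (6).

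*Lemma 3.* For each $D\in\mathbb Z_0$ there is $\alpha^*=\alpha^*(D)\in[0,1)$ such that $1-\alpha-\Psi(\alpha,0)$ is positive on $(0,\alpha^*)$ and negative on $(\alpha^*,1]$. Moreover, $\alpha^*>0$ if and only if
$$c_e+c_\delta<1\quad\text{or}\quad(1-c_e)D+(1+c_e)N>2c_e\gamma\quad\text{or}\quad N+1>\gamma.\tag{9}$$

**Proof.** The function is the maximum of $d_1,d_2,d_3$, where
$$\begin{aligned}
d_1&=(1-\lambda)\,[\sigma_{N+1}-\gamma],\\
(1+c_e)d_2&=(1-\lambda)\,[(1-c_e)(1-\alpha)\sigma_{N+D}+2c_e(\sigma_N-\gamma)],\\
(1+c_e)d_3&=(1+c_e)(1-\alpha)-2c_e\lambda^N-c_\delta\lambda^{N+D}.
\end{aligned}$$
The two brackets decrease strictly in $\alpha$. At $\alpha=0$ they are positive exactly under the third and second conditions in (9), respectively. If $c_e+c_\delta\ge1$, then $d_3\le d_2$ and $d_3$ can be dropped. Otherwise $d_3$ is concave in $\alpha$ and positive at $0$. Finally, $\Psi(1,0)>0$. ∎

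The following step explains the weights in (6).

*Lemma 4.* Let $\alpha,\nu\in(0,1]$ and $TG\le G'$. If $F\le\min\{\frac\gamma\alpha Q,\,T(G/\nu)\}$, then $F\le G'/(1-\lambda(1-\nu))$.

**Proof.** By (3), $\nu F+(1-\nu)Q\le G'$. Insert $Q\ge(1-\lambda)F$. ∎

*Theorem 5.* Let Assumptions 1–3 and (4) hold, and let $I$ be a chain of span $D$. If $\alpha\in(0,1]$ satisfies $1-\alpha\ge\Psi(\alpha,\rho^i)$, then the controller (7) renders the origin asymptotically stable on $\Omega$, and (5) holds.

**Proof.** Let $W_k=\min_{0\le j\le k}T^jW$. Since $T$ commutes with minima,
$$W_{k+1}\le\min\{\tfrac\gamma\alpha Q,\,TW_k\},\qquad L=TW_{N-1}.\tag{10}$$
We show $L\le W$ by treating each entry of (6).

*The state cost.* Using $Q\le V$ and $P^{i+D}\le\kappa V$, we have $W\le V/\nu$ with $\nu=\max\{1-\lambda,\nu_D/\kappa\}$. By (8), $\lambda^N(1-\nu)=\Psi(\alpha,\rho^i)\le1-\alpha$. Applying Lemma 4 to (10) $N-1$ times with $G=G'=V$ gives $W_{N-1}\le V/\nu'$, where
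$$\nu'=1-\lambda^{N-1}(1-\nu)\ge1-\frac{1-\alpha}\lambda=\frac{\alpha\rho}\lambda.$$
Now (3) with $\theta=\lambda/(\alpha\rho)\ge1$ yields
$$L\le\Big(\frac1\gamma+\frac\lambda\alpha\Big)V=\frac V\alpha\le\frac\gamma\alpha Q.\tag{11}$$

*The first stored iterate.* If $\nu_0=\alpha(1-\rho^i)$, then (11) and Lemma 1 give $L\le P^i/\nu_0$. Otherwise $1-\nu_0=c_\delta/(1-c_e)$, and (3), Lemma 1 and (4) give
$$L\le TW\le T(P^i/\nu_0)\le\frac{P^{i+1}-(1-\nu_0)Q}{\nu_0}\le\frac{P^i}{\nu_0}.$$

*The other stored iterates.* Let $t<t'$ be consecutive elements of $I$, and note that $\nu_{k+1}=1-\lambda(1-\nu_k)$. Starting from $W_0\le P^t/\nu_{t-i}$, Lemmas 1 and 4 and (10) show that $W_k\le P^{t+k}/\nu_{t+k-i}$ for all $k$. As $t'-t\le N$,
$$L\le TW_{t'-t-1}\le T\big(P^{t'-1}/\nu_{t'-1-i}\big).$$
Together with (11), Lemma 4 gives $L\le P^{t'}/\nu_{t'-i}$.

Hence $L\le W$, and therefore $L\le W_{N-1}$. The applied input $u$ satisfies
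$$L(x)=l(x,u)+W_{N-1}(f(x,u))\ge l(x,u)+L(f(x,u)).$$
Summation and (11) prove (5). Since $Q\le L\le\frac\gamma\alpha Q$, we also have $L(f(x,u))\le\lambda L(x)$, and Assumption 1 gives asymptotic stability. ∎

The proof passes through the iterates between two stored ones, but the controller never needs them: its predictions take their place. We next show that this use of the run cannot be improved.

*Theorem 6.* Let $D\in\mathbb Z_0$, $\alpha\in[\alpha^*(D),1)$ and $(1-c_e)\lambda^i\le c_\delta$. Suppose that either

(a) the sum of $\min\{N,t'-t\}$ over consecutive elements $t<t'$ of $I$ is at most $D$, or

(b) $c_\delta=\infty$ and every chain contained in $I$ has span at most $D$.

Then, for every $(I,N)$-controller and every $H\in\mathbb Z_1\cup\{\infty\}$, there are a problem and an initial state with
$$V(x(0))\le\gamma,\qquad Q(x(k))=\lambda^k\quad\text{for }0\le k<H.$$
In this problem $R=0$, $\mathbb U(x)=[-1,1]$, $Q$ is a norm and $\Omega$ is its unit ball. If $H$ is finite, $f$ and all iterates are continuous. In case (a), $0\le\hat V^{t+1}-\hat V^t\le(1-c_e)Q$ for all $t\ge1$.

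**Proof.** We construct a plant in which a useful input takes effect only after $N+1$ steps. The approximation errors conceal that effect in every stored iterate.

*Step 1: constants.* Let $\phi(y)=1+\lambda y$ and $\psi(y)=\phi(y)-y$. Then $\psi$ is nonincreasing, $\psi\circ\phi=\lambda\psi$ and $\sigma_k=\phi^k(0)$. Put $\varepsilon=\varepsilon(\alpha,0)$. Set $y^*=\gamma(1-\varepsilon)/\alpha$ if $\alpha>0$, and $y^*=\gamma$ if $\alpha=0$. We claim that
$$y^*\ge\gamma,\quad\psi(y^*)=\varepsilon,\quad\sigma_{N+1}\le\gamma,\quad\phi^{N+D}(y^*)\le\gamma+(\kappa-1)(\gamma-\sigma_N).\tag{12}$$
For $\alpha>0$ the first two relations are immediate. After multiplication by $1-\lambda$, the last two read
$$1-\alpha\le\lambda^{N+1},\qquad\kappa(1-\alpha)\le(\kappa-1)\lambda^N+\lambda^{N+D}\varepsilon.$$
Together they state that $1-\alpha\le\Psi(\alpha,0)$, which holds by Lemma 3. For $\alpha=0$, all three conditions in (9) fail, and this gives (12) directly.

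Let
$$b_k=(\gamma-\sigma_k)^+,\qquad q_k=b_k-b_{k+1}=\min\{\lambda^k,b_k\}.$$
Since $\alpha<1$, there is a last index $K$ with $b_K>0$. By (12), $K\ge N$. We have $q_k=\lambda^k$ whenever $k\le N$ or $k<K$, and $q_{k+1}\le\lambda q_k$ for all $k$. Because $\psi(\gamma)=1-\alpha>0$,
$$b_k/q_k=\max\{1,\phi^{-k}(\gamma)\}\ \text{ is nonincreasing for }0\le k\le K,\tag{13}$$
and it equals $\gamma$ at $k=0$.

*Step 2: the errors.* Let $S=I+\{0,\dots,N-1\}$. Define $j_0=0$ and $j_{s+1}=j_s+1$ for $s\in S$. For $s\notin S$, set $j_{s+1}=j_s$ in case (a) and $j_{s+1}=0$ in case (b). In case (a), $S$ has at most $N+D$ elements. In case (b), it contains at most $N+D$ consecutive integers. Thus $j_s\le N+D$. Put
$$Y_s=\min\{\sigma_s,\phi^{j_s}(y^*)\},\qquad z_s=(Y_s-\gamma)^+.$$
Then
$$Y_{s+1}\le\phi(Y_s),\quad\text{with equality for }s\in S.\tag{14}$$
By (12), $Y_s=\gamma-b_s+z_s$ and $0\le z_s\le(\kappa-1)b_N$, with $z_s=0$ for $s\le K$. Define
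$$p^t_k=b_k-b_{t+k}+\omega_kz_{t+k},\qquad\omega_k=\min\{1,b_k/b_N\}.$$
Then $p^0_k=0$ and $p^t_{K+1}=0$. The difference $\omega_k-\omega_{k+1}$ is $0$ for $k<N$ and $q_k/b_N$ otherwise, so
$$p^{t+1}_k-p^t_{k+1}=q_k+(\omega_k-\omega_{k+1})z_{t+k+1}\in[q_k,\kappa q_k].\tag{15}$$
For $k\le N$ we have $p^t_k=Y_{t+k}-\sigma_k$. Hence (14) gives
$$p^t_1\le\lambda p^t_0\ \text{ for all }t,\qquad p^t_k=q_kY_t\ \text{ for }t\in I,\ k\le N.\tag{16}$$

*Step 3: the increments in case (a).* Let $\Delta_i=\max\{\lambda^i,\varepsilon\}$ and $\Delta_t=1$ for $t\ne i$. We show that
$$0\le p^{t+1}_k-p^t_k\le\Delta_tq_k,\qquad t\ge1,\ k\le K.\tag{17}$$
In case (a), $Y$ and $z$ are nondecreasing. With $s=t+k$, the increment in (17) equals $q_s+\omega_k(z_{s+1}-z_s)$. It therefore lies between $0$ and $Y_{s+1}-Y_s$, which is at most $\psi(Y_s)$. There are three cases.

- Let $k\le N$. Then $\psi(Y_{t+k})\le\Delta_t\lambda^k=\Delta_tq_k$. For $t\ne i$ this follows from $Y_{t+k}\ge Y_k=\sigma_k$. For $t=i$ it follows from $Y_{i+k}=\phi^k(\min\{\sigma_i,y^*\})$.
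- Let $k>N$ and $s\le K$. Then $k<K$ and $Y_s=\sigma_s$, so $\psi(Y_s)=\lambda^tq_k\le\Delta_tq_k$.
- Let $k>N$ and $s>K$. Then $q_s=0$, and the increment is $\omega_k(Y_{s+1}-Y_s)$. By the first case and (13), this is at most $\omega_k\psi(Y_{t+N})\le\Delta_tq_Nb_k/b_N\le\Delta_tq_k$.

*Step 4: the plant.* For a function $h:\mathbb R\to[-1,1]$ to be chosen later, let $g(\tau,v)=\min\{1,|v-h(\tau)|\}$. The state is $x=(a,\xi)$ with $a\in\mathbb R^{N+2}$ and $\xi=(\xi_{N+1},\dots,\xi_K)$. Let $r=\|a\|_\infty$, $Q(x)=r+\|\xi\|_1$ and $\Omega=\{Q\le1\}$.

For $r>0$ write $a=r(v_0,\tau,v_1,\dots,v_N)$ and $g_k=g(2^k\tau,v_k)$ for $1\le k\le N$. Here $\tau$ is a clock and $v_k$ records the input applied $k$ steps ago. Split $Q$ into the parts
$$\mu_0=r\prod_{j=1}^N(1-g_j),\qquad\mu_k=rg_k\prod_{j=k+1}^N(1-g_j)\ \ (1\le k\le N),\qquad\mu_k=|\xi_k|\ \ (N<k\le K).$$
The successor $f(x,u)=(a',\xi')$ is
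$$a'=\lambda(1-g_N)\,r\,\big(1,\tfrac\tau2,\operatorname{sat}(\tfrac ur),v_1,\dots,v_{N-1}\big),\qquad\xi'_{k+1}=\frac{q_{k+1}}{q_k}\mu_k\quad(N\le k<K).$$
For $r=0$ set $a'=0$ and $\mu_0=\dots=\mu_N=0$. If $h$ is continuous, so are $f$ and the $\mu_k$, since the terms defined by cases are bounded by $r$.

With $\theta=g(\tau,\operatorname{sat}(u/r))$, substitution gives the parts at the successor:
$$\mu'_0=\lambda(1-\theta)\mu_0,\qquad\mu'_1=\lambda\theta\mu_0,\qquad\mu'_{k+1}=\frac{q_{k+1}}{q_k}\mu_k\quad(1\le k<K).\tag{18}$$
Thus $Q(f(x,u))\le\lambda Q(x)$, and $\Omega$ is invariant. When $r>0$, some $u$ with $|u|\le r$ achieves $\theta=1$. Using such an input at every step costs $\sum_k\mu_kb_k/q_k\le\gamma Q$ by (13), so Assumption 2 holds.

Define
$$\hat V^t=(1-c_e)\sum_{k=0}^K\mu_k\frac{p^t_k}{q_k}.$$
By (18) and the first part of (16), $\theta=1$ minimizes $\hat V^t(f(x,u))$. Therefore
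$$\hat V^{t+1}-T\hat V^t=\sum_{k=0}^K\mu_k\Big[(1-c_e)\frac{p^{t+1}_k-p^t_{k+1}}{q_k}-1\Big].$$
By (15), each bracket lies in $[-c_e,c_e]$, which proves (2). In case (a), (17) gives the stated bound on the increments. It also gives (4), because $(1-c_e)\Delta_i\le c_\delta$. In case (b), (4) is void. So every $h$ defines a problem.

*Step 5: the choice of $h$.* Consider the reference plant obtained by putting $g\equiv0$, with stored iterates $(1-c_e)Y_tQ$, $t\in I$. Run the controller on its trees from $a=(1,1,0,\dots,0)$, $\xi=0$. This gives inputs $u(k)$ and states with $r=\lambda^k$, $\tau=2^{-k}$ and $\xi=0$. Choose $h$, continuous if $H$ is finite, such that
$$h(2^k)=0\ \ (1\le k\le N),\qquad h(2^{-k})=\operatorname{sat}(u(k)/\lambda^k)\ \ (0\le k<H).$$
In the resulting problem, $g_1=\dots=g_N=0$ at each reference state with $k<H$. Consequently, $g_N=0$ at every state reachable from it in fewer than $N$ steps. Its $N$-step predictions therefore coincide with those of the reference plant, and $\xi=0$ along them. By the second part of (16), the stored iterates coincide there too. By induction on $k$, the controller sees the same trees and applies the same inputs, so $Q(x(k))=\lambda^k$ for $k<H$. ∎

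The two theorems determine $\mathcal A(I,N)$. Limits below are taken along translates of $I$ as $i\to\infty$.

*Theorem 7.* Let $\gamma>1$, $c_e\in(0,1)$, $c_\delta\in(0,\infty]$ and $N\in\mathbb Z_1$.

(i) If $I$ is a chain of span $D$, then $\mathcal A(I,N)\to\alpha^*(D)$. Equality holds at every $i$ with
$$(1-\alpha^*/\gamma)^i\le\frac{c_\delta}{1-c_e}\le1-\alpha^*.$$

(ii) Every set $I$ of $M$ indices satisfies $\limsup\mathcal A(I,N)\le\alpha^*((M-1)N)$. The set $\{i,i+N,\dots,i+(M-1)N\}$ attains this limit. Some set of $M$ indices admits a positive index if and only if
$$c_e+c_\delta<1\quad\text{or}\quad N\big(M(1-c_e)+2c_e\big)>2c_e\gamma\quad\text{or}\quad N+1>\gamma.\tag{19}$$

(iii) If $c_\delta=\infty$ and $I$ is arbitrary, then $\mathcal A(I,N)\to\alpha^*(D)$, where $D$ is the largest span of a chain contained in $I$.

**Proof.** Apply Theorem 6 with $\alpha=\alpha^*$. Any guaranteed index is at most $\gamma/\sigma_H$, which tends to $\alpha^*$ as $H\to\infty$. The condition on $i$ holds for all large $i$ if $\alpha^*>0$. It holds for all $i$ if $\alpha^*=0$, since then $c_\delta\ge1-c_e$. Case (a) gives the upper bounds in (i) and (ii), and case (b) gives that in (iii).

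For $0<\alpha<\alpha^*$, Lemma 3 and continuity give $1-\alpha\ge\Psi(\alpha,\rho^i)$ for large $i$. Theorem 5 then gives the lower bounds; in (iii) it is applied to a chain of largest span. If $\alpha^*>0$ and $c_\delta\le(1-c_e)(1-\alpha^*)$, then $\Psi(\alpha^*,\rho^i)=\Psi(\alpha^*,0)=1-\alpha^*$, so Theorem 5 applies to $\alpha^*$ itself. Finally, (19) is (9) with $D=(M-1)N$. ∎

When (19) fails, Theorem 6 applies with $\lambda=1$. The state cost then stays constant for an arbitrarily long time in a continuous problem, and forever in a possibly discontinuous one.

*Remark 8.* The upper bounds in Theorem 7 persist if $R\succ0$ is required. For $\alpha\in(\alpha^*,1)$, the inequalities $1-\alpha\le\Psi(\alpha,0)$ and $(1-c_e)\lambda^i\le c_\delta$ are strict. The construction can thus be run with slightly smaller constants $\gamma'$ and $c_e'$. Only inputs with $u^2\le r^2\le Q$ are needed, so adding $Ru^2$ gives a problem with constants $(1+R)\gamma'$ and $c_e'+R$. For small $R$ these are admissible, and the index is at most $(1+R)\alpha$.

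*Remark 9.* If $c_e+c_\delta\ge1$, choosing the $M$ indices after inspecting the whole run does not help. Enumerate the index sets $I_1,I_2,\dots$, and embed a copy of the state space for $I_j$ by $x\mapsto(x,Q(x)/j)$. On that copy, apply case (a) of Theorem 6 to the controller assigned to $I_j$. The copies meet only at the origin. Their union satisfies (4) at every positive index and defeats every choice.

For comparison, we determine the threshold of the usual scheme, which has the fixed horizon $N$ and the terminal cost $\hat V^i$.

*Proposition 10.* Let $c_\delta=\infty$ and $\chi=c_e(2\gamma-1)\rho^{N-1}$. If $\chi<1$, this scheme stabilizes every problem for all large $i$. If $\chi>1$, then for each large $i$ it fails to stabilize some problem.

**Proof.** Put $c_i=1-(1-c_e)(1-\rho^i)$. Lemma 1 and (3) give
$$T^N\hat V^i-T^{N-1}\hat V^i\le(c_e\rho+c_i)\rho^{N-1}\gamma Q.$$
The factor multiplying $Q$ tends to $\chi$. If $\chi<1$ and $i$ is large, $T^{N-1}\hat V^i$ decreases along the closed loop by a positive multiple of $Q$. It lies between $(1-c_e)Q$ and $(1+c_e)\gamma Q$, so it is a Lyapunov function.

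For the converse, take the origin and states $x_0,x_1,\dots$ with $l=Q(x_k)=\rho^k$. Each $x_k$ moves to $x_{k+1}$, and at $x_0$ a second input allows waiting. Then $V=\gamma Q$. Let $\zeta_s=1+c_e$ for $s=i+N$ and $\zeta_s=1-c_e$ otherwise. For $k\ge1$, the values $\hat V^t(x_k)=\zeta_{t+k}\gamma\rho^k(1-\rho^t)$ satisfy (2). Using the error $-c_e$ at $x_0$ gives $\hat V^i(x_0)\le(1-c_e)\gamma$.

The predicted cost of leaving $x_0$ at once tends to $\gamma+c_e\gamma\rho^N$ as $i\to\infty$. That of waiting one step is at most $1+\gamma-c_e\gamma\rho^{N-1}$. If $\chi>1$ and $i$ is large, the controller waits forever. ∎

## 4. NUMERICAL STUDY

We evaluate the formulas for $\gamma=100$, $c_e=0.05$ and late iterates. The numbers are worst-case values, not simulations. By Remark 2, the iteration need not reach $c_e+c_\delta<1$, so we first take $c_\delta=\infty$.

By Proposition 10, the fixed-horizon scheme needs $N=230$. No sharper analysis of that scheme can lower this number under our assumptions. Condition (19) gives the following minimal horizons, which the controller (7) attains.

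| Stored iterates $M$ | 1 | 2 | 3 | 4 | 6 | 11 |
|---|---|---|---|---|---|---|
| Minimal horizon $N$ | 10 | 6 | 4 | 3 | 2 | 1 |

The next table shows the optimal index for $N=10$ and equally spaced iterates, computed from Theorem 7(iii).

| Spacing | $M=1$ | $M=2$ | $M=5$ | $M=10$ |
|---|---|---|---|---|
| 1 | 0.05 | 0.13 | 0.31 | 0.48 |
| 10 | 0.05 | 0.50 | 0.77 | 0.86 |
| 11 | 0.05 | 0.05 | 0.05 | 0.05 |

Two iterates at distance $N$ are worth more than ten consecutive ones. At distance $N+1$, additional iterates are worth nothing in the worst case.

Finally, let $M=1$ and vary the tolerance. The least horizon with a positive index is a step function of $c_e+c_\delta$: it equals $1$ for $c_e+c_\delta<1$ and $10$ for $c_e+c_\delta\ge1$. For $c_\delta=0.3$, the horizon $N=1$ already gives the optimal index $0.62$.

## 5. CONCLUSION

For late iterates of approximate value iteration, we determined the best worst-case performance that a deterministic controller can obtain from $M$ stored iterates and $N$-step predictions. A weighted lower envelope of every $N$-th iterate, used with a free end time, is optimal in this limit. A stopping tolerance with $c_e+c_\delta\ge1$ brings no worst-case benefit.

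The results require the error and cost bounds on the whole operating domain, and they take the iteration (2) as given. The converse concerns general nonlinear systems, so linear or convex problems may admit better guarantees.
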